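# Motion Clouds of Finite Order: Dense Speed Distributions and a Damping Bound at Each Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Motion Cloud is the Gaussian limit of a superposition of patterns drifting at independent random speeds. Vacher, Meso, Perrinet and Peyré found that one particular shape of speed distribution makes it the solution of a stochastic partial differential equation (sPDE) of second order in time, which permits causal synthesis. We ask how exceptional this is when any finite order $p$ is allowed. We assume that speeds are independent of pattern shapes and that the spatial spectrum is positive at every non-zero frequency. The coefficients of the equation may be arbitrary spatial filters. The admissible speed distributions are then the laws on the plane all of whose projections have a density $1/Q$, with $Q$ a polynomial of degree $2p$.

We first prove that, as $p\to\infty$, these laws approach every probability density in $L^1$ and every probability measure weakly. We then prove that, at each fixed order, the differences between the speeds of the temporal modes are bounded by a constant times their damping. This obstruction has no counterpart in one space dimension. It implies that two-speed transparent motion cannot be approached at bounded order. We obtain neither a rate of approximation nor an explicit upper bound on the constant.

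**Keywords:** Dynamic textures, Motion Clouds, Stochastic partial differential equations, Radon transform, Bernstein–Szegő approximation

## 1 Introduction

### 1.1 Two descriptions of a dynamic texture

A stimulus for the study of motion perception should have a physical meaning, and it should be possible to generate it while it is displayed. The Motion Clouds (MC) of Vacher et al. (2018) meet these demands through two different descriptions.

In the first, many small patterns drift with independent speeds drawn from a law $\mu$ on $\mathbb R^2$. When speeds are independent of shapes, the dense limit is the centered stationary Gaussian field with covariance

$$\gamma_\mu(x,t)=\int_{\mathbb R^2}\gamma_0(x-vt)\,d\mu(v),\tag{1}$$

where $\gamma_0$ is the covariance of one frame. In the second, each spatial Fourier mode solves a stable equation driven by a white noise $\hat w$,

$$\Big(\partial_t^p+\sum_{j<p}\hat\alpha_j(\xi)\,\partial_t^j\Big)\hat I(\xi,t)=\hat\sigma(\xi)\,\hat w(\xi,t).\tag{2}$$

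Only $p$ fields then need to be kept in memory.

Vacher et al. show that the two descriptions agree for a critically damped equation with $p=2$ and one bell-shaped $\mu$. Experiments also call for skewed distributions, for a coherent signal embedded in noise, and for transparent layers. Which of these can be approached by textures that admit both descriptions exactly?

One can always fit equation (2) to the covariance (1), one frequency at a time. However, the fitted field need not have any speed distribution. Its temporal spectra, taken over all orientations, must be the projections of a single non-negative measure on the plane. This constraint is the subject of the present paper.

### 1.2 Previous Works in Context

**Random transport and Markov dynamics.** Motion Clouds were introduced by Sanz-Leon et al. (2012). Covariances of the form (1) go back to Cox and Isham (1988), and models that are Markov in time were studied by Jones and Zhang (1997) and Stein (2005). The known overlap between the two classes is small.

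- Order one corresponds to the bivariate Cauchy laws (Ferguson, 1962; Samorodnitsky and Taqqu, 1994).
- Student laws give examples at every order. In plasma physics these are the kappa distributions of integer index (Summers and Thorne, 1991).
- Other radial examples reduce to the positivity of an inverse Abel transform, a classical topic for damped oscillating covariances (Yaglom, 1987).

We know of no earlier result on which general distributions can be approached, nor of a damping bound that holds without symmetry.

**Rational approximation of projections.** Rational approximation, one direction at a time, is used in kinetic closures (Hammett and Perkins, 1990; Hunana et al., 2019) and in tomography (Cuyt et al., 2005; Reynolds et al., 2013). These methods do not require the approximants to be the exact projections of a positive measure. The two-variable Bernstein–Szegő measures of Geronimo and Woerdeman (2004) and Geronimo and Iliev (2022) are different objects: there the polynomial appears in the joint density.

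**Tools.** We use the one-dimensional Bernstein–Szegő theorem (Simon, 2005) and the finite-section method of Baxter (1963). The moment conditions on Radon transforms (Helgason, 1999) explain why a fit that preserves moments is needed. Our use of complex angles is related to the inversion formula of Cormack (1963).

### 1.3 Contributions

Our first contribution, Theorem 1, is that speed distributions of finite order are dense. Since these laws have very small tails, the main difficulty is to keep the inverse Radon transform non-negative. We control it through complex orientations, and we show that every target density can be perturbed so that its projections have no zeros at those orientations.

Our second contribution, Theorem 2, is a damping bound for all speed distributions of a given order, with no assumption of symmetry or smoothness. It shows that the order in Theorem 1 must diverge whenever the target has an atom without being a point mass.

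Along the way, we give an explicit infinite-dimensional family at every order and a sharp average damping bound for symmetric laws of order two.

### 1.4 Notations

We write $e_\theta=(\cos\theta,\sin\theta)$ and $\hat\mu(\xi)=\int e^{-i\langle\xi,v\rangle}d\mu(v)$. The projection $\mu_\theta$ is the image of $\mu$ under $v\mapsto\langle v,e_\theta\rangle$. If $\mu$ has density $f$, the density of $\mu_\theta$ is the Radon transform $\mathcal Rf(\theta,\cdot)$. By the slice theorem, its Fourier transform is $\rho\mapsto\hat f(\rho e_\theta)$.

For real $p>1/2$, the Student density and its projection are

$$S_p(v)=\frac{2p-1}{2\pi}(1+|v|^2)^{-p-\frac12},\qquad s_p(u)=\frac{c_p}{(1+u^2)^{p}},\qquad c_p=\frac{\Gamma(p)}{\sqrt\pi\,\Gamma(p-\frac12)}.$$

We set $\zeta(u)=(1+iu)/(1-iu)$ and $\Sigma=\{\theta\in\mathbb C:|\operatorname{Im}\theta|\le1\}$. A function of $\theta$ is *regular* if it is $2\pi$-periodic, continuous on $\Sigma$ and holomorphic in its interior. The letters $c,C$ denote positive constants that may change from line to line.

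## 2 sPDE Formulation at Arbitrary Order

### 2.1 From Speed Distributions to Filters

Throughout, $\hat\gamma_0$ is integrable and positive at every $\xi\ne0$. This holds for the log-normal and von Mises envelopes of Vacher et al. We say that the MC (1) has *order $p$* if, for every $\xi\neq0$, its temporal covariance $t\mapsto\hat\gamma_0(\xi)\hat\mu(t\xi)$ is that of the stationary solution of a stable equation (2).

**Definition 1.** For an integer $p\ge1$, $\mathcal A_p$ is the set of probability measures $\mu$ on $\mathbb R^2$ such that every $\mu_\theta$ has a density $1/Q_\theta$, where $Q_\theta$ is a positive polynomial of degree $2p$.

This set contains $S_p$ and is invariant under invertible affine maps.

**Proposition 1.** *The MC with speed distribution $\mu$ has order $p$ if and only if $\mu\in\mathcal A_p$. If $Q_\theta(u)=q_\theta\prod_{j=1}^p|u-z_j(\theta)|^2$ with $\operatorname{Im}z_j>0$, its equation at $\xi=\rho e_\theta$, $\rho>0$, is*

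$$\prod_{j=1}^p\big(\partial_t+i\rho\,\overline{z_j(\theta)}\big)\hat I=\hat\sigma\hat w,\qquad \hat\sigma^2(\xi)=\frac{2\pi\hat\gamma_0(\xi)\rho^{2p-1}}{q_\theta}.\tag{3}$$

*Proof.* The temporal spectral measure at $\xi$ is $2\pi\hat\gamma_0(\xi)$ times the image of $\mu_\theta$ under $u\mapsto\tau=-\rho u$. The stationary solution of (2) has spectral density $\hat\sigma^2/|(i\tau)^p+\sum_j\hat\alpha_j(i\tau)^j|^2$. Comparing the two gives both implications and (3). ∎

We call the $z_j(\theta)$ the *poles*. The $j$-th mode travels at normal speed $\operatorname{Re}z_j$ and decays at rate $\rho\operatorname{Im}z_j$.

**Remark 1.** A law in $\mathcal A_p$ has a finite absolute moment of order $s>0$ exactly when $s<2p-1$. Gaussian or bounded speeds therefore never have finite order, and approximation is the most one can ask for.

### 2.2 The Second-order Model

Real filters correspond to laws that are symmetric under $v\mapsto-v$. At order two, a linear change of coordinates makes the covariance matrix of $\mu$ the identity.

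**Proposition 2.** *Let $\mu\in\mathcal A_2$ be symmetric, with identity covariance. The operator in (3) is $\partial_t^2+2d(\theta)\rho\,\partial_t+\rho^2$, with a continuous damping ratio $d>0$. The law $\mu$ has a continuous density $f$, and*

$$\frac1{2\pi}\int_0^{2\pi}d(\theta)^2\,d\theta=\frac14+\frac\pi2f(0)\ \ge\ \frac14.\tag{4}$$

*A constant ratio $d$ occurs if and only if $d\ge1/2$. Critical damping, $d\equiv1$, occurs only for $f=S_2$.*

*Proof.* See Appendix A.1. The constant case is an Abel inversion of the classical kind mentioned in Section 1.2. ∎

**Remark 2.** Vacher et al. give a closed form different from $S_2$. Their transform $\mathcal L$ integrates along a line with respect to the polar angle $\phi$, whereas (1) requires the arc length $|u|\,d\phi/\cos^2\phi$. This changes the speed density, but leaves their sPDE and its spectrum intact.

## 3 Approximation of Arbitrary Speed Distributions

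Proposition 2 shows that a stable equation may correspond to no speed distribution. In this section we prove that enough equations nevertheless do.

**Theorem 1.** *For every probability density $f$ on $\mathbb R^2$, there are continuous positive densities $f_p\in\mathcal A_p$, $p\ge1$, such that $\|f_p-f\|_{L^1}\to0$. Every probability measure on $\mathbb R^2$ is a weak limit of such densities.*

By (1), $|\gamma_{f_p}-\gamma_f|\le\gamma_0(0)\|f_p-f\|_{L^1}$. For a target density, the covariances therefore converge uniformly in space and time. The law of a single frame is the same for all $p$.

### 3.1 Controlling the Tails

The first step converts a bound on projections at complex angles into a relative bound on the density, uniformly in the order.

**Proposition 3.** *Let $(E_n)_{n\ge p}$ be regular functions with $E_n(\theta+\pi)=\overline{E_n(\theta)}$ for real $\theta$, and with $\sum_{n\ge p}n|E_n|\le\delta$ on $\Sigma$. There is a continuous real function $r$ of integral zero such that*

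$$\mathcal Rr(\theta,u)=2s_p(u)\operatorname{Re}\sum_{n\ge p}E_n(\theta)\zeta(u)^n\qquad\text{and}\qquad|r|\le6\delta\,S_p.$$

*Proof.* See Appendix A.2. ∎

**An explicit family.** Let $a$ be regular, with $a(\theta+\pi)=\overline{a(\theta)}$ for real $\theta$ and $|a|\le1/(9p)$ on $\Sigma$. Take $E_{kp}=a^k$ for $k\geq 1$, and all other $E_n$ equal to zero. We may take $\delta=9/64<1/6$, so $S_p+r$ is a positive density. Its projections are

$$c_p\,\frac{1-|a(\theta)|^2}{|(1-iu)^p-a(\theta)(1+iu)^p|^2}.$$

Each $\mathcal A_p$ thus contains a family parameterized by a free function of the orientation.

### 3.2 Removing Complex Zeros

To apply Proposition 3, the auto-regressive fit has to make sense at complex angles. We ensure this by asking that the projections of the target have a logarithm there.

Let $\mathcal H$ be the set of functions $\ell(\theta,u)$ on $\Sigma\times\mathbb R$ that have bounded support in $u$, are real for real $\theta$, and whose $u$-derivatives of all orders $\geq 0$ are jointly continuous and regular in $\theta$. Let $G_R(v)=(\pi R^2)^{-1}e^{-|v|^2/R^2}$.

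**Definition 2.** A probability density $f$ is *tame* if $f=mG_R+\psi$, with $m,R>0$ and $0\le\psi\in C_c^\infty(\mathbb R^2)$, and if $\mathcal Rf=m\,(\mathcal RG_R)\,e^{\ell}$ for some $\ell\in\mathcal H$.

**Proposition 4.** *Tame densities are dense, for the $L^1$ norm, in the set of probability densities.*

*Proof.* See Appendix A.3. ∎

The proof replaces the logarithm of the projections by a trigonometric polynomial in $\theta$. The total mass then depends on $\theta$. One cannot divide by this mass, because it may vanish in $\Sigma$. We write the missing mass as a sum of two squares and insert each square through a factor that never vanishes.

### 3.3 Fitting All Directions at Once

**Proposition 5.** *If $f$ is tame, then for all large $p$ there are continuous positive densities $f_p\in\mathcal A_p$ with $\|f_p-f\|_{L^1}\to0$.*

*Proof.* See Appendix A.4. ∎

The construction replaces the Gaussian part of $f$ by a Student density and solves the Yule–Walker equations in each direction. Proposition 3 shows that the resulting correction has relative size $O(p^{-1/2})$ on the whole plane.

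*Proof of Theorem 1.* Combine Propositions 4 and 5 by a diagonal argument, using $S_p$ for the finitely many initial orders. The last assertion follows in the same way, since probability densities are weakly dense among probability measures. ∎

## 4 Damping at a Fixed Order

In one space dimension, every normalized density $1/Q$ is a speed distribution, and the poles are unconstrained. For example, $\frac12(\delta_{-1}+\delta_1)$ is a weak limit of laws of order two. The plane behaves differently.

**Theorem 2.** *For every $p\ge1$ there is $\kappa_p<\infty$ such that, for all $\mu\in\mathcal A_p$, all $\theta$ and any two poles $z,z'$ in the direction $\theta$,*

$$|\operatorname{Re}z-\operatorname{Re}z'|\le\kappa_p\,(\operatorname{Im}z+\operatorname{Im}z').\tag{5}$$

*Proof.* See Appendix B. ∎

If $\mu$ is symmetric, we may take $z'=-\bar z$. Every mode then has damping ratio $\operatorname{Im}z/|z|\ge(1+\kappa_p^2)^{-1/2}$. Unlike (4), this bound holds in each single direction, however strongly the other directions are damped.

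**Corollary 1.** *Let $\mu$ be a probability measure that has an atom and is not a point mass. If $\mu_n\in\mathcal A_{p_n}$ converges weakly to $\mu$, then $p_n\to\infty$.*

*Proof.* See Appendix B. ∎

This covers two transparent layers with distinct speeds. It also covers a coherent fraction of patterns moving through incoherent ones.

**Remark 3.** The constant must grow with the order. The density proportional to $1/(1+u^{2p})$ is a mixture of uniform laws on centered intervals. Each of these is the projection of the uniform law on a sphere of $\mathbb R^3$. Projecting the corresponding mixture of spheres onto the plane gives a radial element of $\mathcal A_p$. Its poles are $e^{i\pi(2j-1)/(2p)}$, so $\kappa_p\ge\cot(\pi/(2p))$.

## 5 Conclusions

The agreement between moving patterns and an sPDE, found by Vacher et al. for one shape of distribution, holds for a dense set of speed distributions. Skewed, multimodal and transparent stimuli can all be approached by textures that keep both descriptions exactly. The order limits how sharply two speeds can be separated, and this limit comes from the positivity of a measure on the plane.

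Both theorems are qualitative. It remains open how fast the order must grow with the accuracy, and how fast the best constant $\kappa_p$ grows.

## Appendix A. Proofs of Propositions

The three auxiliary lemmas used below are proved in Appendix C.

### A.1 Proof of Proposition 2

An even positive quartic is a multiple of $(u^2-b)^2+a^2u^2$ with $a,b>0$. Its normalized reciprocal has variance $b$. Hence $\mu_\theta$ has density

$$\frac{2d/\pi}{(u^2-1)^2+4d^2u^2},\qquad d=d(\theta)>0,\tag{6}$$

which gives the stated operator. The map from $d$ to the law (6) extends to a weakly continuous injection of $[0,\infty]$, with end values $\frac12(\delta_{-1}+\delta_1)$ and $\delta_0$. Since $\mu_\theta$ is weakly continuous in $\theta$, the function $d$ is continuous.

For $\rho\ge0$, the function $\phi(\rho)=\hat\mu(\rho e_\theta)$ solves $\phi''+2d\phi'+\phi=0$ with $\phi(0)=1$ and $\phi'(0)=0$. It decays exponentially, uniformly in $\theta$, so $\mu$ has a continuous density. Integrating the equation against $1$ and against $\rho$ gives $\int_0^\infty\phi=2d$ and $\int_0^\infty\rho\phi=4d^2-1$. Thus $f(0)=(2\pi)^{-2}\int_0^{2\pi}(4d^2-1)\,d\theta$, which is (4).

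For $d=1$, the density (6) is $s_2$, and projections determine a law. For constant $d\ne1$, write $2d=\lambda+\lambda^{-1}$. The denominator in (6) is $(u^2+\lambda^2)(u^2+\lambda^{-2})$, so (6) is the Radon transform of

$$\frac d\pi\,\frac{(|v|^2+\lambda^{-2})^{-3/2}-(|v|^2+\lambda^2)^{-3/2}}{\lambda^2-\lambda^{-2}}.$$

This is positive for $d>1$. For $1/2\le d<1$, take $\lambda=e^{i\vartheta}$ with $0<\vartheta\le\pi/3$. The expression has the sign of $\sin\big(\frac32\arg(|v|^2+\lambda^2)\big)$. This is non-negative because $0<\arg(|v|^2+\lambda^2)\le2\vartheta$. ∎

### A.2 Proof of Proposition 3

For $\theta\in\Sigma$ and $\operatorname{Im}z\ge0$, set

$$h_\theta(z)=c_p\sum_{n\ge p}E_n(\theta)\,(1+iz)^{n-p}(1-iz)^{-n-p}.$$

The prescribed Radon transform is $2\operatorname{Re}h_\theta(u)$. In the closed upper half-plane, $|1+iz|\le|1-iz|$ and $|1-iz|^2\ge1+|z|^2$. Hence $|h_\theta(z)|\le c_p\delta(1+|z|^2)^{-p}$, and termwise differentiation gives

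$$|h_\theta'(z)|\le2c_p\delta\,(1+|z|^2)^{-p-1/2}.\tag{7}$$

By Cauchy's theorem, $\hat h_\theta(\rho)=0$ for $\rho\le0$. Define $F(\rho e_\theta)=\hat h_\theta(\rho)$ for $\rho\ge0$ and real $\theta$. This function is bounded and continuous, and $F(0)=0$. The symmetry of the $E_n$ gives $h_{\theta+\pi}(u)=\overline{h_\theta(-u)}$, hence $F(-\xi)=\overline{F(\xi)}$.

For $\eta>0$, the inverse Fourier transform of $e^{-\eta|\xi|}F(\xi)$ is real. In polar coordinates it reads

$$r_\eta(v)=\frac1{2\pi i}\int_0^{2\pi}h_\theta'(\langle v,e_\theta\rangle+i\eta)\,d\theta .$$

Write $v=|v|e_\phi$ and substitute $\theta=\phi\pm\arccos w$:

$$r_\eta(v)=\frac1{2\pi i}\sum_\pm\int_{-1}^1h'_{\phi\pm\arccos w}(|v|w+i\eta)\,\frac{dw}{\sqrt{1-w^2}}.$$

On the closed upper half of the unit disc, $|\operatorname{Im}\arccos w|\le\operatorname{arsinh}1<1$, because $|\cos\psi|\ge|\sinh\operatorname{Im}\psi|$ for all complex $\psi$. The integrand is therefore holomorphic inside this half-disc. It is continuous up to the boundary, apart from integrable singularities at $\pm1$.

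Move the contour to the upper semicircle. There $\big||v|w+i\eta\big|\ge|v|$, and (7) yields

$$|r_\eta(v)|\le\frac{4c_p\delta}{2\pi}(1+|v|^2)^{-p-1/2}\int_0^\pi\frac{d\alpha}{\sqrt{2\sin\alpha}}\le\frac{16\,c_p}{2p-1}\,\delta S_p(v).$$

We used that the integral equals $B(\frac14,\frac12)/\sqrt2<4$. The sequence $c_p/(2p-1)$ starts at $1/\pi$ and has successive ratios $2p/(2p+1)<1$. Thus $|r_\eta|\le6\delta S_p$.

By dominated convergence, as $\eta\to0$, $r_\eta$ converges pointwise and in $L^1$ to a continuous function $r$. It satisfies the same bound, and $\hat r=F$. The slice theorem concludes the proof. ∎

### A.3 Proof of Proposition 4

Put $B=S_{3/4}$ and $b=s_{3/4}$, so that $B(v)\asymp(1+|v|)^{-5/2}$. It suffices to approximate

$$f_0=\varepsilon B+(1-\varepsilon)\varphi,$$

where $0<\varepsilon<1$ and $\varphi\in C_c^\infty$ is a probability density. We have $\mathcal Rf_0=\varepsilon b\,e^{\ell_0}$. The function $\ell_0$ is smooth and real, has bounded support in $u$, and is invariant under $(\theta,u)\mapsto(\theta+\pi,-u)$.

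**Step 1: the missing mass is a sum of two squares.** Let $\ell_N$ be the $N$-th Fourier partial sum of $\ell_0$ in $\theta$. For $\eta>0$, set

$$\Delta(\theta)=1+\eta^2-\int\varepsilon b(u)e^{\ell_N(\theta,u)}du.$$

This function is entire, $\pi$-periodic and real on $\mathbb R$. It tends to $\eta^2$ in $C^\infty(\mathbb R)$ as $N\to\infty$. For large $N$, expand $\log\Delta=\sum_kd_ke^{2ik\theta}$ on $\mathbb R$, and put

$$a(\theta)=\exp\Big(\frac{d_0}2+\sum_{k>0}d_ke^{2ik\theta}\Big),\qquad a^*(\theta)=\overline{a(\bar\theta)}.$$

For some $s>0$, the function $a$ is holomorphic and zero-free on $\operatorname{Im}\theta>-s$, and $aa^*=\Delta$ near $\mathbb R$. The formula $a=\Delta/a^*$ extends $a$ to an entire function.

Therefore $w_1=(a+a^*)/2$ and $w_2=(a-a^*)/(2i)$ are entire, $\pi$-periodic and real on $\mathbb R$, and $w_1^2+w_2^2=\Delta$. Moreover, $(w_1,w_2)\to(\eta,0)$ in $C^\infty(\mathbb R)$ as $N\to\infty$.

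**Step 2: restoring the mass.** Fix two disjoint compact intervals $I_1,I_2\subset(0,\infty)$ beyond the $u$-support of $\ell_0$. Let $\Lambda_j$ be given by Lemma 2 for the interval $I_j$ and the weight $2\varepsilon b$. These choices do not depend on $N$ or $\eta$. Define

$$\ell_*(\theta,u)=\ell_N(\theta,u)+\Lambda_1(w_1(\theta),|u|)+\Lambda_2(w_2(\theta),|u|).$$

This function is entire in $\theta$, has the same invariance as $\ell_0$, and is supported in a fixed interval $|u|\le R_0$. Its three terms have disjoint supports, so

$$\int\varepsilon b\,e^{\ell_*}\,du=1+\eta^2\qquad\text{for all }\theta\in\mathbb C.$$

Set $\varepsilon'=\varepsilon/(1+\eta^2)$ and $\phi=\varepsilon'b\,(e^{\ell_*}-1)$. Lemma 1 applies to $\phi$. The real function $f_*=\varepsilon'B+\mathcal R^{-1}\phi$ is smooth, has integral one, and satisfies

$$(1+\eta^2)f_*-f_0=\mathcal R^{-1}\big(\varepsilon b\,(e^{\ell_*}-e^{\ell_0})\big).$$

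Take $\eta$ small and then $N$ large. For real $\theta$, this makes $\ell_*-\ell_0$ as small as we wish in any given $C^k$ norm. By Lemma 1, the right side is then bounded by an arbitrarily small multiple of $(1+|v|)^{-3}$. Hence $f_*$ is positive, $f_*\asymp B$, and $f_*$ is arbitrarily close to $f_0$ in $L^1$. We now fix $\eta$ and $N$.

**Step 3: replacing the tail.** Let $\chi$ be smooth and radial, with $0\le\chi\le1$, equal to $1$ for $|v|\le1$ and to $0$ for $|v|\ge2$. Put $\chi_R=\chi(\cdot/R)$ and

$$f^R=\chi_Rf_*+m_RG_R,\qquad m_R=\int(1-\chi_R)f_*\asymp R^{-1/2}.$$

These probability densities tend to $f_*$ in $L^1$. We show that they are tame for large $R$.

For $\omega\in\mathbb C$, Lemma 1 applies to $\phi(\cdot+\omega,\cdot)$. Let $\psi^\omega$ be its inverse Radon transform. This function and its spatial derivatives depend holomorphically on $\omega$, and $|\psi^\omega(v)|\le C(1+|v|)^{-3}$ uniformly for $\omega\in\Sigma$. For real $\omega$, it is $\mathcal R^{-1}\phi$ composed with the rotation of angle $\omega$. Since $\chi_R$ is radial, for real $\theta$ we have $\mathcal Rf^R=b_R+\phi_R$, where

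$$b_R=\mathcal R(\varepsilon'\chi_RB+m_RG_R),\qquad\phi_R(\theta,u)=\int(\chi_R\psi^\theta)(u,y)\,dy.$$

The function $b_R$ is positive and independent of $\theta$. The function $\phi_R$ is entire in $\theta$. Since $\int\psi^\theta(u,y)\,dy=\phi(\theta,u)$, we have $|\phi_R-\phi|\le CR^{-2}$ on $\Sigma\times\mathbb R$.

Consider $T_R=e^{-\ell_*}(b_R+\phi_R)/b_R$ in three ranges.

- For $|u|\le R_0$, we have $b_R\to\varepsilon'b$ uniformly, so $T_R\to1$ uniformly.
- For $R_0\le|u|\le2R$, we have $\ell_*=\phi=0$ and $b_R\ge m_R\mathcal RG_R\ge cR^{-3/2}$. Hence $|T_R-1|\le CR^{-1/2}$.
- For $|u|\ge2R$, we have $T_R=1$ and $b_R=m_R\mathcal RG_R$.

For large $R$, the principal logarithm of $T_R$ is therefore defined on $\Sigma\times\mathbb R$. The function

$$\ell=\ell_*+\operatorname{Log}T_R+\log\frac{b_R}{m_R\mathcal RG_R}$$

belongs to $\mathcal H$, and $\mathcal Rf^R=m_R(\mathcal RG_R)e^\ell$. ∎

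### A.4 Proof of Proposition 5

For a function $X$ on the unit circle, $X_n$ denotes its $n$-th Fourier coefficient. The projections $\Pi_{\ge0}$, $\Pi_{<0}$ and $\Pi_{>p}$ keep the indicated frequencies. We use the following form of the Bernstein–Szegő theorem (Simon, 2005, Section 1.7).

*Let $W$ be continuous and positive on the circle. There is a unique polynomial $A$ of degree at most $p$ with $(AW)_n=\delta_{n0}$ for $0\le n\le p$. It has no zero in the closed disc, $A_0>0$, and $A_0/|A|^2$ has the same Fourier coefficients as $W$ for $|n|\le p$.*

**Step 1: transfer to the circle.** After a dilation, $f=mG_1+\psi$. Let $M=\sqrt p$, $g=\mathcal RG_1$ and $g_p(u)=M^{-1}s_p(u/M)$. Then $M^{-2}S_p(\cdot/M)\to G_1$ in $L^1$, and $g_p\to g$ locally uniformly with all derivatives.

Since $\mathcal R\psi=mg(e^\ell-1)$, for large $p$ we have

$$mg_p+\mathcal R\psi=mg_pe^{\ell_p},\qquad\ell_p=\ell+\operatorname{Log}\big(1+(g/g_p-1)(1-e^{-\ell})\big).$$

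The functions $\ell_p\in\mathcal H$ have a common bounded support in $u$. Their $u$-derivatives up to order five are bounded uniformly in $p$ and $\theta\in\Sigma$. All the estimates below are uniform in the same sense.

Define $L(e^{i\alpha})=\ell_p(\theta,M\tan(\alpha/2))$ and $W=e^L$, so that $W(\zeta(u/M))=e^{\ell_p(\theta,u)}$. The function $L$ is supported in $|\alpha|\le C/M$, and its $j$-th derivative is $O(M^j)$ for $j\le5$. Hence

$$|L_n|\le CM^{-1}(1+|n|/M)^{-5}.$$

The norms $\|X\|_k=\sum_n(1+|n|/M)^k|X_n|$ are submultiplicative. We have $\|L\|_3\le C$, and $L$ is regular in $\theta$ for this norm. The same holds for

$$W_+=\exp(\Pi_{\ge0}L),\qquad W_-=\exp(\Pi_{<0}L),\qquad\Phi=W_-/W_+,$$

and for their inverses. In particular, $\|\Pi_{>p}\Phi\|_1\le(M/p)^2\|\Phi\|_3\le C/p$.

**Step 2: the Yule–Walker equations at complex angles.** Following Baxter's method, consider the system

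$$Y=-\Pi_{>p}(\Phi X),\qquad X=1-\Pi_{<0}(\Phi^{-1}Y),$$

where $X$ has only non-positive frequencies. For such $X$, $\Pi_{>p}(\Phi X)=\Pi_{>p}\big((\Pi_{>p}\Phi)X\big)$. So the map $X\mapsto Y$ has norm $O(1/p)$ for $\|\cdot\|_1$. For large $p$, a Neumann series gives a solution that is regular in $\theta$, with $\|X-1\|_1+\|Y\|_1\le C/p$.

Set $A=X/W_++Y/W_-$. The function $AW_+=X+\Phi^{-1}Y$ has no negative frequency, so neither has $A$. The function $AW_-=\Phi X+Y$ has no frequency above $p$, so neither has $A$. Finally, $AW=W_-X+W_+Y$ satisfies $(AW)_n=\delta_{n0}$ for $0\le n\le p$. For real $\theta$, $A$ is thus the polynomial of the Bernstein–Szegő theorem.

Let $\tilde A$ be the complex conjugate, on the circle, of the function $A$ at the angle $\bar\theta$. It is regular in $\theta$. Schwarz reflection gives $\ell_p(\bar\theta,u)=\overline{\ell_p(\theta,u)}$. Therefore, up to errors $O(1/p)$ in $\|\cdot\|_1$,

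$$A=1/W_+,\qquad\tilde A=e^{-L_0}/W_-,\qquad A_0=e^{-L_0}.$$

It follows that $E=A_0/(A\tilde A)-W$ is well defined for large $p$, is regular in $\theta$, and satisfies $\|E\|_1\le C/p$. Thus

$$\sup_{\theta\in\Sigma}\sum_n|n||E_n(\theta)|\le CM/p=Cp^{-1/2}.\tag{8}$$

**Step 3: back to the plane.** For real $\theta$, we have $A\tilde A=|A|^2$. The function $E$ is then real, and $E_n=0$ for $|n|\le p$. Replacing $\theta$ by $\theta+\pi$ replaces $W(\zeta)$ by $W(\bar\zeta)$. By uniqueness of $A$, the same is true of $E$, so $E_n(\theta+\pi)=\overline{E_n(\theta)}$.

Proposition 3 and (8) provide a continuous function $r_p$ of integral zero, with $\mathcal Rr_p(\theta,u)=s_p(u)E(\zeta(u))$ and $|r_p|\le Cp^{-1/2}S_p$. Define

$$f_p=\psi+mM^{-2}(S_p+r_p)(\cdot/M).$$

For large $p$ this is a continuous positive probability density, and $f_p\to f$ in $L^1$. Its projections are

$$\mathcal Rf_p(\theta,u)=mg_p(u)\,(W+E)(\zeta(u/M))=\frac{m\,c_pA_0/M}{\big|(1-iu/M)^pA(\zeta(u/M))\big|^2}.$$

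The expression inside the modulus is a polynomial in $u$ without real zeros. Its degree is exactly $p$ because $A(-1)\ne0$. Hence $f_p\in\mathcal A_p$. ∎

## Appendix B. Proof of the Damping Bound

Fix a norm $\|\cdot\|$ on polynomials of degree at most $2p$. We use two elementary facts about a sequence $Q_n$ of non-zero, non-negative polynomials in this space.

**(a)** If $\|Q_n\|\ge c$, then along a subsequence $Q_n/\|Q_n\|\to Q^*\not\equiv0$. Away from the finitely many zeros of $Q^*$, the functions $1/Q_n$ are eventually locally bounded. They tend to zero there, locally uniformly, if $\|Q_n\|\to\infty$.

**(b)** If $Q_n\to Q$ and $Q(u_0)=0$, the integral of $1/Q_n$ over any neighborhood of $u_0$ tends to infinity. This follows from Fatou's lemma.

### Proof of Theorem 2

Suppose that (5) holds for no finite constant. We rescale a sequence of counterexamples and study its limit, which is an infinite measure. We pass to subsequences freely and write $v=(x,y)$.

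**Step 1: normalizing the first coordinate.** After rotations, the violations occur for the $x$-marginals of laws $\mu_n\in\mathcal A_p$. Let $z_1,\dots,z_p$ be their poles, which depend on $n$. We may assume that each ratio $|\operatorname{Re}(z_j-z_k)|/\operatorname{Im}(z_j+z_k)$ is either bounded or tends to infinity. In the second case we call the pair *resolved*.

Among the resolved pairs, let $(z_1,z_2)$ be one with the largest difference of real parts. An affine change of $x$ gives $\operatorname{Re}z_1=0$ and $\operatorname{Re}z_2=1$. Then $z_1\to0$ and $z_2\to1$. We may assume that every other pole converges or tends to infinity.

If $z_k\to\infty$, the pair $(z_1,z_k)$ is not resolved, since otherwise $|\operatorname{Re}z_k|\le1$ and $\operatorname{Im}z_k\to0$. Therefore $\operatorname{Im}z_k\ge c|z_k|$, and $|1-u/z_k|\ge c$ for all real $u$.

Let $\nu_n$ be the multiple of $\mu_n$ whose $x$-marginal has density $1/Q_n$, where

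$$Q_n(u)=\prod_{z_k\text{ convergent}}|u-z_k|^2\prod_{z_k\to\infty}|1-u/z_k|^2.$$

Then $Q_n\to Q\not\equiv0$ with $Q(0)=Q(1)=0$. Also $Q_n(u)\ge cu^4$ for large $|u|$, uniformly in $n$. Hence $\nu_n(|x|>R)\to0$ as $R\to\infty$, uniformly in $n$.

**Step 2: normalizing the second coordinate.** Take disjoint closed vertical strips around $x=0$ and $x=1$ that contain no other zero of $Q$. By (b), their masses tend to infinity. By the ham sandwich theorem, some line bisects the restrictions of $\nu_n$ to both strips. This line is not vertical. A change of coordinate $y\mapsto y-\alpha_nx-\beta_n$ makes it the line $y=0$.

Choose $r_n$ with $\nu_n(|y|>r_n)=1$. Lemma 3, followed by a dilation of $y$, gives

$$\nu_n(|y|>1)\le1,\qquad\nu_n(1\le|y|\le2)\ge2c_0,$$

where $c_0>0$ depends only on $p$. Fix $R$ large. The mass outside $K=[-R,R]\times[-1,1]$ is then bounded, and

$$\nu_n(K')\ge c_0,\qquad K'=[-R,R]\times\{1\le|y|\le2\}.\tag{9}$$

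All these operations are affine, so every projection of $\nu_n$ still has a density $1/Q_{n,\theta}$ with $\deg Q_{n,\theta}=2p$. The interval $[R+2,R+3]$ has bounded projected mass, which implies $\|Q_{n,\theta}\|\ge c$.

**Step 3: the limit measure.** We may assume that the mass of each rational open disc converges in $[0,\infty]$. Let $F\subset K$ be the set of points all of whose neighborhoods have mass tending to infinity. By (a), both coordinate projections of $F$ are finite, so $F$ is finite.

Points of $F$ lie over zeros of $Q$. Each of the four half-strips of Step 2 has mass tending to infinity. By compactness of $K$,

$$F\text{ meets each of the four half-lines }\{x=i,\ \pm y\ge0\},\quad i=0,1.\tag{10}$$

Compactify the plane by its circle of directions. On the complement of $F$ in this compact space, we may assume that $\nu_n$ converges vaguely to a measure $\bar\nu$. This measure is finite outside each neighborhood of $F$. Let $\nu$ be its restriction to $\mathbb R^2\setminus F$.

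For a compact set $J$ avoiding the zeros of $Q$, we have $\nu(J\times[-1,1])\ge\int_Jdu/Q-1$. So $\nu$ has infinite mass, and it is not carried by a finite set. Consequently,

$$\text{for at most one direction, }\nu\text{ is carried by finitely many lines of that direction.}\tag{11}$$

Call $\theta$ *generic* if the following three conditions hold:

- the projection $v\mapsto\langle v,e_\theta\rangle$ is injective on $F$;
- $\bar\nu$ has no atom at the two points at infinity orthogonal to $e_\theta$;
- $\nu$ is not carried by finitely many lines orthogonal to $e_\theta$.

All but countably many angles are generic.

Fix a generic $\theta$ and let $F_\theta$ be the projection of $F$. For $h\in C_c(\mathbb R\setminus F_\theta)$, extend $h(\langle v,e_\theta\rangle)$ by zero at infinity. This function is bounded, vanishes near $F$, and is continuous $\bar\nu$-almost everywhere. Hence $du/Q_{n,\theta}\to\nu_\theta$ vaguely on $\mathbb R\setminus F_\theta$.

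By (a) and the third condition, $\|Q_{n,\theta}\|$ is bounded. Let $P_\theta\not\equiv0$ be a limit point. By (b), it has no real zero outside $F_\theta$. It vanishes on $F_\theta$, since the mass near these points tends to infinity. Thus

$$\nu_\theta=\frac{du}{P_\theta(u)}\ \text{ on }\mathbb R\setminus F_\theta,\qquad\{u\in\mathbb R:P_\theta(u)=0\}=F_\theta.\tag{12}$$

**Step 4: aligning two singular points.** Let $v_1\ne v_2$ belong to $F$. For the following computation, place the origin at $v_1$. Let $D$ be a closed disc centered at $v_1$ that contains no other point of $F$.

For generic $\theta$, write $P_\theta(u)\sim a_\theta u^{2k_\theta}$ as $u\to0$, with $a_\theta>0$ and $1\le k_\theta\le p$. A thin strip $|\langle v,e_\theta\rangle|\le\delta$ contains no other point of $F$. Its symmetric difference with $D$ therefore has finite mass. By (12),

$$N_\theta(r):=\nu\{v\in D:|\langle v,e_\theta\rangle|>r\}\sim\frac{2\,r^{1-2k_\theta}}{(2k_\theta-1)a_\theta}\qquad(r\to0).$$

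Let $k$ be the smallest value that $k_\theta$ takes at two non-parallel generic directions $\theta_1,\theta_2$. We have $|v|\le C\max_i|\langle v,e_{\theta_i}\rangle|$. Hence, for small $r$,

$$N_\theta(r)\le N_{\theta_1}(r/C)+N_{\theta_2}(r/C)\le C'r^{1-2k},$$

where $C'$ does not depend on $\theta$. It follows that $k_\theta\le k$ for every generic $\theta$. By the choice of $k$, equality holds outside finitely many directions. Whenever it holds, $a_\theta\ge c$.

For these directions, (12) and the non-negativity of $P_\theta$ give a polynomial factorization

$$P_\theta(u)=u^{2k}\,(u-\langle v_2,e_\theta\rangle)^2\,H_\theta(u),\qquad H_\theta(0)=\frac{a_\theta}{\langle v_2,e_\theta\rangle^2}.$$

Let $e_\theta$ tend to a unit vector $e$ orthogonal to $v_2$. Then $H_\theta(0)\to\infty$. Division by a monic polynomial with bounded coefficients is a bounded operation, so $\|P_\theta\|\to\infty$.

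By (a), along a subsequence, $1/P_\theta\to0$ locally uniformly outside a finite set $Z$. If $\langle v,e\rangle\notin Z$, a small neighborhood of $v$ eventually projects into a fixed compact interval disjoint from $Z$. By (12), this neighborhood has zero mass. So $\nu$ is carried by finitely many lines parallel to $v_2-v_1$.

This holds for every pair of points of $F$. By (11), $F$ lies on one line. Returning to the coordinates of Step 2, (10) shows that this line is $y=0$. Therefore

$$\nu=\sigma_0\otimes\delta_0+\sum_{j=1}^{j_0}\sigma_j\otimes\delta_{y_j},\qquad y_j\ne0.$$

The measures $\sigma_j$ with $j\ge1$ are finite, and $\sigma_0$ is infinite. The compact set $K'$ is disjoint from $F$, so (9) gives

$$\sum_{j\ge1}\sigma_j(\mathbb R)\ge c_0.\tag{13}$$

**Step 5: separating the lines.** Identify $F$ with a subset of the $x$-axis, and project by $x+ty$. For all but countably many $t$, rescaling (12) gives a polynomial $P^t$ of degree at most $2p$, vanishing on $F$, such that

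$$\frac{du}{P^t(u)}=\sigma_0+\sum_{j\ge1}\sigma_j(\,\cdot-ty_j)\qquad\text{on }\mathbb R\setminus F.\tag{14}$$

As $t\to\infty$, the right side converges vaguely to $\sigma_0$, which is not carried by a finite set. By (a) and (b), along a subsequence $P^t\to P$, where the real zeros of $P$ are exactly the points of $F$, and $\sigma_0=du/P$. In particular, $\deg P\ge4$.

Equation (14) implies $0\le P^t\le P$, and so $\deg P^t\le\deg P$. Convergence of the coefficients now gives $P^t/P\to1$ uniformly on $|u|\ge R+1$. Hence

$$\int_{|u|\ge R+1}\Big(\frac1{P^t}-\frac1P\Big)du\longrightarrow0.$$

By (14), the same integral tends to $\sum_{j\ge1}\sigma_j(\mathbb R)$. This contradicts (13). ∎

### Proof of Corollary 1

Otherwise, we may assume that $p_n=p$ is constant. Choose $\theta$ such that $\mu_\theta$ is not a point mass. This projection has an atom. Let $1/Q_n$ be the density of $(\mu_n)_\theta$.

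If a subsequence of $Q_n$ converged, its limit would have no real zero by (b), and $\mu_\theta$ would have a density. So $\|Q_n\|\to\infty$. By (a), $\mu_\theta$ is carried by the real zeros of $Q^*$, of which there must be at least two. By Hurwitz's theorem, two poles converge to two distinct real points. This contradicts (5). ∎

## Appendix C. Complementary Results

The first lemma is a standard estimate for the inverse Radon transform.

**Lemma 1.** *Fix $R_0$. Let $\phi(\theta,u)$ be smooth, complex-valued, $2\pi$-periodic in the real variable $\theta$, and supported in $|u|\le R_0$. Assume that $\phi(\theta+\pi,-u)=\phi(\theta,u)$ and that $\int\phi\,du$ does not depend on $\theta$. Then $\phi=\mathcal R\psi$ for a unique smooth integrable function $\psi=\mathcal R^{-1}\phi$. For each multi-index $\beta$ there are $k$ and $C$, independent of $\phi$, such that*

$$|\partial^\beta\psi(v)|\le C\|\phi\|_{C^k}(1+|v|)^{-3}.$$

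*Proof.* Let $m=\int\phi\,du$, and define $F(\rho e_\theta)=\hat\phi(\theta,\rho)-me^{-\rho^2}$, with the Fourier transform taken in $u$. The right side is smooth in $(\theta,\rho)$ and vanishes at $\rho=0$. Hence $|\partial^\alpha F(\xi)|\le C_\alpha|\xi|^{1-|\alpha|}$ for $0<|\xi|\le1$. All derivatives of $F$ decay rapidly at infinity.

Use a smooth dyadic partition of unity near the origin. The piece of $F$ at $|\xi|\asymp2^{-j}$, $j\ge0$, has an inverse Fourier transform bounded by $C2^{-3j}\min(1,(2^{-j}|v|)^{-4})$. These bounds sum to at most $C(1+|v|)^{-3}$. The remaining piece and the Gaussian are Schwartz functions. The same argument applies after multiplication by $\xi^\beta$, and each constant is controlled by some $C^k$ norm of $\phi$.

Let $\psi$ be the inverse Fourier transform of $F+me^{-|\xi|^2}$. The slice theorem gives both $\mathcal R\psi=\phi$ and uniqueness. ∎

The second lemma inserts a prescribed complex mass without creating zeros.

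**Lemma 2.** *Let $I$ be a compact interval of positive length and $\beta$ a smooth positive function on $I$. There is a smooth function $\Lambda(w,u)$ on $\mathbb C\times\mathbb R$ that is entire in $w$, real for real $w$ and supported in $u\in I$, such that $\Lambda(0,\cdot)=0$ and*

$$\int_I\beta(u)\big(e^{\Lambda(w,u)}-1\big)\,du=w^2\qquad\text{for all }w\in\mathbb C.$$

*Proof.* It suffices to treat one interval, with $\beta=1$ and with right side $cw^2$ for some $c>0$. The general case follows by taking an affine function of a primitive of $\beta$ as the variable, and rescaling $w$.

Let

$$H_0(s)=-\tfrac32\log(e+s^2)-2\log\log(e+s^2),\qquad H=H_0*\big(\pi^{-1/2}e^{-s^2}\big).$$

The function $H$ is entire, even and real on $\mathbb R$. For $j\ge1$ we have $|H_0^{(j)}(s)|\le C_j(1+|s|)^{-j}$. Hence $H-H_0$ is bounded on $\mathbb R$, and $|H^{(j)}(s+iy)|\le C_j(1+|s|)^{-j}$ for $j\geq 1$, locally uniformly in $y$.

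Put $k(s)=(1+s^2)e^{H(s)}$. Then $k(s)\asymp(1+|s|)^{-1}\log^{-2}(e+s^2)$, which is integrable. So $s\mapsto u=\int_0^sk$ is a diffeomorphism from $\mathbb R$ onto a bounded open interval. On this interval define

$$\Lambda(w,u)=H(s-w)-H(s),$$

and extend $\Lambda$ by zero.

Locally uniformly in $w$, we have $|\partial_s^j\Lambda|\le C_j(1+|s|)^{-1-j}$. We also have $|\partial_s^j(1/k)|\le C_j(1+|s|)^{1-j}\log^2(e+s^2)$. Since $\partial_u=k^{-1}\partial_s$, induction gives

$$|\partial_u^j\Lambda|\le C_j(1+|s|)^{-1}\log^{2j}(e+s^2).$$

All $u$-derivatives thus tend to zero at both ends of the interval. Cauchy's estimates give the same for mixed derivatives, so the extension is smooth.

For real $w$, the evenness of $H$ gives

$$\int(e^\Lambda-1)\,du=\int(1+s^2)\big(e^{H(s-w)}-e^{H(s)}\big)ds=w^2\int e^{H(s)}ds.$$

The first and last expressions are entire in $w$, so they agree on $\mathbb C$. ∎

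The last lemma shows that a density $1/Q$ cannot spread its mass evenly over many scales.

**Lemma 3.** *Let $Q$ be a positive polynomial of degree $2p\ge2$, and let $r>0$. There is $\rho\ge r$ such that*

$$\int_{\rho\le|u|\le2\rho}\frac{du}Q\ \ge\ c\int_{|u|\ge r}\frac{du}Q,$$

*where $c>0$ depends only on $p$.*

*Proof.* For $k\ge0$, let $m_k$ be the integral of $1/Q$ over the shell $2^kr\le|u|\le2^{k+1}r$. For at most $4p$ values of $k$, some root has modulus in $[2^{k-1}r,2^{k+2}r]$.

For any other $k$, let $2j$ be the number of roots of modulus less than $2^{k-1}r$. On the $k$-th shell, $Q(u)$ is within a factor $4^p$ of $b_j|u|^{2j}$. Here $b_j$ is the leading coefficient times the product of the moduli of the remaining roots. Hence $m_k\asymp b_j^{-1}(2^kr)^{1-2j}$, with constants depending only on $p$.

The exponent $1-2j$ is a non-zero integer. For each of the $p+1$ values of $j$, the corresponding $m_k$ are thus comparable to terms of a geometric series, and their sum is at most a constant times the largest of them. Therefore $\sum_km_k\le C\max_km_k$, with $C$ depending only on $p$. ∎
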